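\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{Uncontaminated Users in Every Cluster:\\ From a Size Threshold to Unbiased Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network A/B tests are often randomized by cluster and analyzed with the uncontaminated users, whose neighbors all share their treatment. The cluster-adjusted estimator (CAE) of Zhou, Liu, Li and Hu needs such a user in every cluster. Treating whole clusters can fail to supply one, however large the clusters are. We determine, in the worst case over networks and partitions, how far this can be repaired by keeping the randomized cluster labels and changing the treatments of individual users. For maximum degree $d$, clusters of size $d^2+d+1$ always suffice, and clusters of size $d^2+d-1$ do not. Next, let each user have at most $b$ neighbors in other clusters, and put $D=b(2d-b)$. If $D$ is large and the cluster sizes exceed a large constant times $D$, then a fraction $(1-\eps)\log D/D$ of \emph{every} cluster can be kept uncontaminated under its label. This order is optimal, and it gains a factor of order $\log D$ over the theorems on independent transversals. With about half of this fraction, all users of a cluster can be given exactly the same inclusion probability. For an even number of equal-sized clusters, CAE after cluster-adaptive randomization is then exactly unbiased under arbitrary neighborhood interference. The main tool is a new theorem on independent sets in partitioned bipartite graphs.
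\end{abstract}

\section{Introduction}

An A/B test compares a new version of a product with the current one. When users interact, the aim is to compare the world in which everyone receives treatment A with the world in which everyone receives treatment B. Let $G=(V,E)$ be a known network of $N$ users. Let $Z\in\{0,1\}^V$ be the assignment, with $Z_i=1$ for treatment A, and let $Y_i(Z)$ be the response of user $i$. The average treatment effect (ATE) is
\begin{equation}\label{ate}
\tau=\frac1N\sum_{i\in V}\bigl[Y_i(\mathbf 1)-Y_i(\mathbf 0)\bigr].
\end{equation}
Write $\Gamma(i)$ for the set of neighbors of $i$, and $\Gamma[i]=\Gamma(i)\cup\{i\}$. Under \emph{neighborhood interference}, $Y_i(Z)$ depends only on the treatments in $\Gamma[i]$. A user is \emph{uncontaminated} if $Z$ is constant on $\Gamma[i]$. Such a user reveals one of the two responses in (\ref{ate}).

Suppose that $V$ is partitioned into clusters $\mC_1,\dots,\mC_m$, with sizes $n_j$ and covariate vectors $X_j$. Zhou, Liu, Li and Hu \cite{ZLLH} study a model of the form
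\begin{equation}\label{model}
Y_i=\mu_{Z_i}+g_i(Z)+\beta^{\mathrm t}X_j+\xi_i,\qquad i\in\mC_j .
\end{equation}
The errors $\xi_i$ are independent with mean $0$ and variance $\sigma^2$, and the spill-over $g_i(Z)$ vanishes when $i$ is uncontaminated. Their cluster-adaptive randomization (CAR) gives each cluster a label $T_j\in\{0,1\}$ so as to balance the covariates, and treats all its users according to that label. Their cluster-adjusted estimator (CAE) averages the uncontaminated users within each cluster, and then compares the two arms.

The balance achieved by CAR reaches the estimator because every cluster enters it with the same weight. This requires an uncontaminated user in every cluster, which is assumed in \cite{ZLLH}. The assumption can fail on very well clustered networks. Arrange clusters of equal size in a row, with arbitrary edges inside them, and join consecutive clusters by perfect matchings. If both labels are used, then two consecutive clusters differ, and all users of both are contaminated. So CAE is undefined under every randomization of whole clusters.

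A second difficulty is that uncontaminated users tend to have few outside links, so they need not resemble the rest of their cluster. Chen et al.\ \cite{Chen} report such differences on a large platform, and question the representativeness assumptions in the journal version \cite{LZLH} of \cite{ZLLH}.

One can protect a user by treating the whole neighborhood alike. Ego-cluster designs \cite{SJ,LHZ} are built on this idea. So is the conflict graph design \cite{KPDH}, which gives each user the desired exposure with probability of order at least $d^{-2}$ when degrees are at most $d$. For the related minimax theory, see \cite{KHS,KA}. These designs are not built to represent every cluster under labels that have already been drawn.

That requirement is a question about an independent set meeting every block of a partitioned bipartite graph, say of maximum degree $D$. Two kinds of results are known. Haxell's theorem \cite{Hax} selects one vertex from every block of size $2D$, and Aharoni, Berger and Ziv \cite{ABZ} do so with equal probabilities. The size $2D$ cannot be reduced \cite{ST,CHKW}. These results control each block, but only at density $1/(2D)$. The higher density $(1-\eps)\log D/D$ is known when there is one large block on each side (Chakraborti \cite{Cha}, improving \cite{ASSW}). It is also known when the edges between any two blocks form a matching (Cambie and Kang \cite{CK}). Neither case covers a clustered network, where there are many blocks and the users of a block may share almost all their conflicts.

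In this paper we obtain the higher density in every block, with no condition on how the edges are arranged, as soon as $D$ is large and the blocks exceed a constant multiple of $D$. We also make the inclusion probabilities exactly equal, at the cost of a factor of about two. For large clusters of equal size this removes both difficulties above. An example shows that, in the worst case, no choice of individual treatments gives CAE under CAR a noise variance of smaller order in model (\ref{model}). Finally, we locate to within one user the cluster size from which CAE can always be defined. The spectral method of Aharoni, Berger and Meshulam \cite{ABM} gives the sufficient size $(d+1)^2$ directly. We lower it to $d^2+d+1$ and construct networks on which $d^2+d-1$ fails.

Section \ref{sec:main} describes the procedure and states the theorems. Section \ref{sec:nets} constructs the extremal networks, and Section \ref{sec:conc} concludes. The proofs are in the appendix.

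\section{Network A/B Testing with Representatives}\label{sec:main}

For integers $1\le b\le d$, a \emph{$(d,b)$-network} is a graph with a partition into clusters such that each user has at most $d$ neighbors, at most $b$ of them in other clusters. The case $b=d$ puts no restriction on the partition. Logarithms are natural, and we write
\[
D=b(2d-b),\qquad \rho=\frac{\log D}{D}.
\]

\subsection{Randomization of Labels and Users}

CAR labels the pairs $(\mC_{2k-1},\mC_{2k})$ in turn, giving opposite labels within each pair. Of the two options, it takes the one with the smaller Mahalanobis imbalance with probability $q\in(1/2,1)$, and it breaks ties by a fair coin. Thus each option has conditional probability at least $1-q$. Exchanging the two arms does not change the imbalance, so $\mP(T_j=1)=1/2$.

We keep the labels $T$, but allow $Z_i\ne T_j$ for users $i\in\mC_j$. Call $i\in\mC_j$ a \emph{representative} if $Z_k=T_j$ for all $k\in\Gamma[i]$. When whole clusters are treated according to their labels, the representatives are exactly the uncontaminated users. Call $T$ \emph{realizable} if some assignment gives every cluster a representative.

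The \emph{conflict graph} $H_T$ joins two users if their clusters have different labels and their distance in $G$ is at most two. It is bipartite, and each cluster lies within one side. The users of a set $I$ can be made representatives simultaneously if and only if $I$ is independent in $H_T$.

The maximum degree of $H_T$ is at most $D$. Indeed, suppose that user $i$ has $b_i\le b$ neighbors of the opposite label. Each of them accounts for at most $d$ conflicts of $i$, counting itself, and each other neighbor accounts for at most $b$. The total is at most $b_id+(d-b_i)b\le D$.

\medskip
\noindent\textbf{Procedure 1} (CAR with representatives).
\begin{enumerate}
\item Draw the labels $T$ by CAR.
\item Draw an independent set $I$ of $H_T$ from the distribution in Theorem \ref{th:fair}(ii) below, with the clusters as blocks. Put $I_j=I\cap\mC_j$.
\item For each $j$ and each $i\in I_j$, give treatment $T_j$ to all of $\Gamma[i]$. Treat every remaining user according to the label of his or her cluster.
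\end{enumerate}

\subsection{The Estimator}

Let $m$ be even, so that CAR puts $m/2$ clusters in each arm. Given nonempty sets $I_j\subseteq\mC_j$ of representatives, CAE is
\begin{equation}\label{cae}
\hat\tau_{CAE}=\frac2m\sum_{j=1}^m(2T_j-1)\,\frac1{|I_j|}\sum_{i\in I_j}Y_i .
\end{equation}
The estimator of \cite{ZLLH} is the case in which whole clusters are treated and $I_j$ consists of all uncontaminated users of $\mC_j$.

\subsection{Theoretical Properties}

We first ask when (\ref{cae}) can be defined at all. Let $n^*(d,b)$ be the least $n$ such that every label vector is realizable in every $(d,b)$-network whose clusters all have at least $n$ users.

\begin{theorem}[Size threshold]\label{th:size}
For every $d\ge2$,
\begin{equation}\label{thr1}
d^2+d\;\le\;n^*(d,d)\;\le\;d^2+d+1 .
\end{equation}
For $1\le b\le d/2$,
\begin{equation}\label{thr2}
(4b-2)(d-b)\;<\;n^*(d,b)\;\le\;4b(d-b)+2b .
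\end{equation}
The lower bounds are shown by networks whose clusters all have size $d^2+d-1$ and $(4b-2)(d-b)$, respectively. For infinitely many $m$, these networks can be chosen so that the labels drawn by CAR are realizable with probability at most $e^{-cm}$, where $c=c(d,b,q)>0$ does not depend on the covariates.
\end{theorem}

The two sides of (\ref{thr2}) differ by a factor $1+O(1/b)$. The row of clusters in the introduction has $b=2$. For $d\ge4$, its labels are therefore always realizable once the clusters have $8d-12$ users, whereas no size is enough when whole clusters are treated.

One representative per cluster leaves a large variance. The next theorem is our main tool for obtaining more. In its statement, $D$ is an arbitrary integer and $\rho=\log D/D$.

\begin{theorem}[Independent sets with a share of every block]\label{th:fair}
For every $0<\eps\le1/4$ there are $K=O(\eps^{-2})$ and $D_0$ with the following property. Let $H$ be a bipartite graph of maximum degree at most $D$, where $D\ge D_0$. Let each side be partitioned into blocks of size at least $KD$.
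\begin{enumerate}
\item[(i)] Some independent set contains at least $(1-\eps)\rho|Q|$ vertices of every block $Q$.
\item[(ii)] There is a random independent set $I$ such that, for every block $Q$,
\[
|I\cap Q|=s_Q:=\lfloor(\tfrac12-\eps)\rho|Q|\rfloor\ \text{ always},\qquad
\mP(v\in I)=\frac{s_Q}{|Q|}\ \text{ for all }v\in Q .
\]
\end{enumerate}
\end{theorem}

The number of blocks is unrestricted. The block size is optimal up to the constant $K$, since blocks of size $2D-1$ need not admit even one vertex each \cite{CHKW}. The density in (i) is optimal up to a factor $2+O(\eps)$, already for one block on each side \cite{Cha}.

The usual proof for two blocks samples one side at random and keeps the vertices of the other side that have no sampled neighbor. This fails here, because the vertices of a block may share their neighbors and be lost together. We instead protect the neighborhoods of a \emph{constant} number of vertices in each block before sampling. A size-biasing argument shows that, with very high probability, many other vertices of the block then survive as well.

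\begin{theorem}[Number of representatives]\label{th:number}
Let $\eps,K,D_0$ be as in Theorem \ref{th:fair}, and let $D=b(2d-b)$.
\begin{enumerate}
\item[(i)] Suppose that $D\ge D_0$ and that all clusters of a $(d,b)$-network have $n_j\ge KD$. Then for every $T$, some assignment gives each cluster $\mC_j$ at least $(1-\eps)\rho n_j$ representatives.
\item[(ii)] There is an absolute constant $d_0$ such that, for all $d\ge d_0$, $1\le b\le d$, $n\ge D$ and even $m$, some $(d,b)$-network with $m$ clusters of size $n$ has the following property. Whenever $T_{2k-1}\ne T_{2k}$, every assignment leaves $\mC_{2k-1}$ or $\mC_{2k}$ with fewer than $606\rho n$ representatives.
\end{enumerate}
\end{theorem}

The fraction that can be guaranteed in every cluster thus has order $\log d/(bd)$ over the whole range of $b$. For comparison, under independent randomization of whole clusters \cite{Ug}, a user linked to $b$ other clusters is uncontaminated with probability $2^{-b}$. This is larger than $\rho$ for small $b$, but it gives no guarantee for any one cluster. For $b$ of order $d$ it is exponentially smaller.

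We now turn to estimation. Let $\bar X_A$ and $\bar X_B$ be the means of the cluster covariates in the two arms.

\begin{theorem}[Unbiasedness and variance of CAE]\label{th:est}
Consider a $(d,b)$-network with an even number $m$ of clusters of equal size $n\ge KD$, where $D\ge D_0$. Let $T$ be drawn by CAR.
\begin{enumerate}
\item[(i)] Under Procedure 1, $\mE[\hat\tau_{CAE}]=\tau$ for all fixed response functions that satisfy neighborhood interference.
\item[(ii)] In model (\ref{model}), let $Z$ and the nonempty sets $I_j$ of representatives be chosen by any rule that is independent of the errors. Then
\[
\mE(\hat\tau_{CAE}-\tau)^2=\mE\bigl[\beta^{\mathrm t}(\bar X_A-\bar X_B)\bigr]^2+\mathcal V,
\qquad
\mathcal V=\frac{4\sigma^2}{m^2}\,\mE\sum_{j=1}^m\frac1{|I_j|}.
\]
Procedure 1 has $\mathcal V\le20\sigma^2D/(N\log D)$. On the networks of Theorem \ref{th:number}(ii), every such rule has $\mathcal V\ge\sigma^2D/(303N\log D)$.
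\end{enumerate}
\end{theorem}

Part (i) needs neither model (\ref{model}) nor a representativeness assumption. In part (ii), the first term depends only on the labels, so the balance achieved by CAR is kept in full. The variance comparison in \cite{ZLLH} treats $\mathcal V$ as if it did not depend on the randomization. When whole clusters are treated it does depend on it, whereas under Procedure 1 the sizes $|I_j|$ are constants.

\section{The Hypothetical Networks}\label{sec:nets}

This section constructs the networks behind the negative results.

\paragraph{Gadgets.}
A \emph{gadget} is a graph whose vertices are split into two nonempty sides $S$ and $S'$, with every vertex of $S$ within distance two of every vertex of $S'$. Each side is divided into \emph{cells}, all of the same size. If the two sides have opposite labels, at most one side can contain representatives.

In the first gadget, $S$ consists of $d$ disjoint cliques, each with vertices numbered $1,\dots,d$. The side $S'$ consists of $d$ hubs, and hub $x$ is joined to vertex $x$ of every clique. All degrees equal $d$, and each hub reaches all of $S$ within two steps. The cells are the $d^2+d$ single vertices.

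For the second gadget, let $b\le d/2$ and $f=d-b$. Each side has $b$ cells, and each cell has vertices numbered $1,\dots,2f$. Join any two vertices that lie on opposite sides and have the same number. Fix a complete bipartite graph $K_{f,f}$ on $\{1,\dots,2f\}$. Put it on every cell of $S$, and put its complement on every cell of $S'$. Any two distinct numbers are adjacent in one of these two graphs, so the distance condition holds. Each vertex has at most $f$ neighbors inside its cell and exactly $b$ outside.

\paragraph{The chain network.}
This step adapts the construction of Szab\'o and Tardos \cite{ST}; see also \cite{CHKW,HW}. Start from a gadget with $h+1$ cells. A \emph{chain} consists of $2h-1$ disjoint copies of it, with sides $S_k,S_k'$. Give $S_k$ the label $k\bmod2$ and $S'_k$ the opposite label. Choose a cell $c_k\subseteq S_k$, and form the clusters
\begin{equation}\label{chain}
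\mathcal D_k=(S_k\setminus c_k)\cup S'_{k+1}\quad(1\le k\le2h-2),
\qquad
\mathcal D_*=c_1\cup c_3\cup\dots\cup c_{2h-1}.
\end{equation}
Each of these has $h$ cells and a single label. Take $h$ disjoint chains, and form one more cluster $\mathcal D_0$ from one cell of $S_1'$ in each chain. Finally, pad each unused cell with isolated users to make a cluster of the same size as the others.

\paragraph{The random pair.}
Take two clusters $\mC_1,\mC_2$ of size $n$, and put $r=\min(b,\lfloor d/2\rfloor)$ and $\ell=\lfloor d/4\rfloor$. Choose independent uniform bijections $\phi_1,\dots,\phi_r:\mC_1\to\mC_2$ and permutations $\psi_1,\dots,\psi_\ell$ of $\mC_2$. Join each user to its images, ignoring loops and repeated edges. Since $r+2\ell\le d$ and $r\le b$, the result is a $(d,b)$-network.

\section{Conclusion}\label{sec:conc}

We have measured how much can be gained in cluster-adaptive network A/B testing by separating the label of a cluster from the treatments of its users. In the worst case, CAE can be defined from cluster size $d^2+d$ or $d^2+d+1$ onward; we do not know which of the two is exact. For large $D$, clusters that exceed the threshold by a constant factor already allow the optimal order of representatives, with equal inclusion probabilities.

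These are existence results. We have not optimized $K$ or $D_0$, and we make no claim about running time. The variance bound uses the independent errors of model (\ref{model}). The matching lower bound concerns CAE with CAR labels, and does not cover estimators that model the spill-over or leave out some clusters.

\section{Broader Impact}

An analysis restricted to users who happen to be uncontaminated gives little weight to people who connect different communities. Equal inclusion probabilities remove this distortion. In exchange, some users receive a different treatment from the rest of their cluster, which may be unsuitable for features that a group must share.

\appendix
\section{Proof of the Main Results}

\subsection{Proof of Theorem \ref{th:size}}

The upper bounds rest on the following consequence of \cite{ABM}. For a graph $H$, let $\mathcal L_H(x)=\sum_{ik\in E(H)}(x_i-x_k)^2$ be its Laplacian quadratic form.

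\begin{lemma}[Aharoni, Berger and Meshulam]\label{lm:abm}
Let $\lambda>0$, and suppose that $\mathcal L_H(x)\le\lambda\|x\|^2$ for all $x$. If the vertices of $H$ are partitioned into blocks of size at least $\lambda$, then some independent set meets every block.
\end{lemma}

\begin{proof}
For a vertex set $U$, let $\eta(U)$ be one plus the least degree in which the complex of independent subsets of $U$ has nonzero reduced real cohomology. Set $\eta(U)=\infty$ if there is no such degree. Theorem 4.1 of \cite{ABM} states that $\eta(U)$ is at least $|U|$ divided by the largest Laplacian eigenvalue of $H[U]$. Extending vectors by zero shows that this eigenvalue is at most $\lambda$. Hence $\eta(U)\ge k$ whenever $U$ is a union of $k$ blocks. By the topological Hall theorem \cite[Proposition 5.1]{ABM}, this condition gives an independent set with one vertex in each block.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
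\emph{Upper bound in (\ref{thr1}).} Let $\mathbf A$ be the adjacency matrix of $G$, and let $d_v$ be the degree of $v$. The ends of an edge of $H_T$ are adjacent in $G$ or have a common neighbor. Therefore
\begin{align*}
\mathcal L_{H_T}(x)
&\le\sum_{ik\in E}(x_i-x_k)^2+\sum_v\sum_{\{i,k\}\subseteq\Gamma(v)}(x_i-x_k)^2\\
&=\sum_id_ix_i^2-x^{\mathrm t}\mathbf Ax+\sum_v\Bigl[d_v\sum_{i\in\Gamma(v)}x_i^2-(\mathbf Ax)_v^2\Bigr]\\
&\le\bigl(d^2+d+\tfrac14\bigr)\|x\|^2-\bigl\|\mathbf Ax+\tfrac12x\bigr\|^2 .
\end{align*}
Lemma \ref{lm:abm} applies with $\lambda=d^2+d+1$.

\emph{Upper bound in (\ref{thr2}).} Put $f=d-b\ge b$. Let $\Gamma_=(v)$ and $\Gamma_{\ne}(v)$ be the sets of neighbors of $v$ with the same and with the opposite label, and let $a_v,b_v$ be their sizes. Since $b_v\le b$ and $a_v+b_v\le f+b$,
\begin{equation}\label{ab}
\frac{a_v}f+\frac{b_v}b\le1+\frac bf+b_v\Bigl(\frac1b-\frac1f\Bigr)\le2 .
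\end{equation}
If $a_v,b_v>0$, then (\ref{ab}) and the Cauchy--Schwarz inequality give
$(x_i-x_k)^2\le(2b/b_v)x_i^2+(2f/a_v)x_k^2$. Hence
\[
\sum_{i\in\Gamma_=(v)}\sum_{k\in\Gamma_{\ne}(v)}(x_i-x_k)^2
\le2b\sum_{i\in\Gamma_=(v)}x_i^2+2f\sum_{k\in\Gamma_{\ne}(v)}x_k^2 ,
\]
which also holds when $a_vb_v=0$. After summing over $v$, the coefficient of $x_i^2$ on the right is $2ba_i+2fb_i$, which is at most $4bf$ by (\ref{ab}). This covers all edges of $H_T$ whose ends have a common neighbor in $G$. The others are edges of $G$ between opposite labels, and they contribute at most $\sum_i2b_ix_i^2\le2b\|x\|^2$. Lemma \ref{lm:abm} applies with $\lambda=4bf+2b$.

\emph{Lower bounds.} Suppose that every cluster of the chain network has a representative. The representative of $\mathcal D_0$ lies in the side $S_1'$ of some chain. In that chain, if $S_k'$ contains a representative, then $S_k$ does not. For $k\le2h-2$, the representative of $\mathcal D_k$ must then lie in $S_{k+1}'$, by (\ref{chain}). By induction, none of $S_1,\dots,S_{2h-1}$ contains a representative. So $\mathcal D_*$ has none, a contradiction.

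The first gadget has $h=d^2+d-1$ and cells of size one. The second has $h=2b-1$ and cells of size $2(d-b)$. No cell is split between clusters, so the second gadget yields a $(d,b)$-network. This proves both lower bounds.

\emph{Labels drawn by CAR.} Let the chain network have $m_0$ clusters. Take two copies, and let each cluster and its twin form a pair for CAR. Repeat this double network $L$ times in succession, so that $m=2m_0L$. Given the past, the first copy in each repetition receives the unrealizable labels with probability at least $(1-q)^{m_0}$. Thus $T$ is realizable with probability at most $[1-(1-q)^{m_0}]^L$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fair}}

We use two standard tools. The first is the Lov\'asz local lemma, with the bound on conditional probabilities given in \cite{HSS}.

\begin{lemma}\label{lm:lll}
Consider finitely many bad events, each determined by a subset of a finite family of independent variables, and let $0<x<1$. Suppose that each bad event shares variables with at most $\Delta$ others and has probability at most $x(1-x)^\Delta$. Then the event $\mathcal G$ that no bad event occurs has positive probability. Moreover, if an event $F$ shares variables with at most $k$ bad events, then $\mP(F\mid\mathcal G)\le\mP(F)(1-x)^{-k}$.
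\end{lemma}

The second is a form of the rounding argument of Beck and Fiala \cite{BF}.

\begin{lemma}\label{lm:round}
Let $\Omega_1,\dots,\Omega_L$ be disjoint finite sets, and let the vector $y$ restrict to a probability distribution on each. Let $c_0$ be a real function on their union. Let $(c_P)$ be a finite family of nonnegative functions with $\sum_Pc_P(\omega)\le\Lambda$ for every $\omega$, where $\Lambda>0$. Then there are $\omega_l\in\Omega_l$ such that
\[
\sum_lc_0(\omega_l)\le\sum_\omega y_\omega c_0(\omega),
\qquad
\sum_lc_P(\omega_l)\le\sum_\omega y_\omega c_P(\omega)+2\Lambda\quad\text{for all }P .
\]
\end{lemma}

\begin{proof}
Let $F=\{\omega:0<y_\omega<1\}$, and suppose that $F\neq\emptyset$. A set $\Omega_l$ that meets $F$ does so at least twice, so at most $|F|/2$ of these sets meet $F$. Call $P$ active if $\sum_{\omega\in F}c_P(\omega)>2\Lambda$. Fewer than $|F|/2$ indices are active. Hence some nonzero direction supported on $F$ preserves the total of $y$ on every $\Omega_l$, and preserves $\sum_\omega y_\omega c_P(\omega)$ for every active $P$.

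Choose its sign so that $\sum_\omega y_\omega c_0(\omega)$ does not increase, and move until another coordinate reaches $0$ or $1$. Repeat until $F$ is empty. Once $P$ is inactive, all later moves together increase its sum by at most $2\Lambda$.
\end{proof}

The key step is the following weighted form of part (i). We write $w(U)=\sum_{u\in U}w(u)$.

\begin{lemma}\label{lm:key}
For $0<\eps\le1/4$, put $\delta=\eps/3$, $t=\lceil8/\delta\rceil$ and $K_1=\lceil4t/\delta\rceil$. Let $D$ be sufficiently large in terms of $\eps$. Let $H$ be bipartite with sides $V_1,V_0$ and maximum degree at most $D$, and let each side be partitioned into blocks of size at least $K_1D$. Then for every $w:V_1\to[0,\infty)$ there is an independent set $I$ such that
\begin{enumerate}
\item[(a)] $|I\cap Q|\ge(1-\eps)\rho|Q|$ for every block $Q$ on either side;
\item[(b)] $|I\cap P|\le\rho|P|$ for every block $P\subseteq V_1$;
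\item[(c)] $w(I\cap V_1)\ge(1-\eps)\rho\,w(V_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditions (a) and (b) are additive over blocks. By subdividing, we may assume that all block sizes lie in $[K_1D,2K_1D)$. Below, $P$ denotes a block of $V_1$ and $Q$ a block of $V_0$.

Put $a=(1-\delta)\rho$, and let $R$ contain each vertex of $V_1$ independently with probability $a$. For $U\subseteq V_1$, let $F_Q(U)$ be the set of vertices of $Q$ with no neighbor in $U$. For a tuple $\bv\in Q^t$, let $\Gamma_H(\bv)$ be the union of the neighborhoods of its entries. It has at most $tD$ vertices.

\emph{Step 1: protecting a typical tuple saves many vertices.} This step uses the planting idea; compare \cite{AC,MNSZ}. Define
\[
\theta(\bv)=\mP\bigl(|F_Q(R\setminus\Gamma_H(\bv))|<a|Q|\bigr).
\]
The set $R\setminus\Gamma_H(\bv)$ has the law of $R$ conditioned on $R\cap\Gamma_H(\bv)=\emptyset$. This event is the same as $\bv\in F_Q(R)^t$, and it has probability at least $(1-a)^{tD}$. Summing over tuples gives
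\[
\sum_{\bv\in Q^t}\theta(\bv)
\le(1-a)^{-tD}\,\mE\Bigl[|F_Q(R)|^t\,\mathbf 1\{|F_Q(R)|<a|Q|\}\Bigr]
\le|Q|^t\Bigl(\frac a{(1-a)^D}\Bigr)^t .
\]
For large $D$ we have $(1-a)^D\ge e^{-aD-a^2D}\ge\frac12D^{-1+\delta}$. Hence $a/(1-a)^D\le2D^{-\delta}\log D\le D^{-\delta/2}$, and the average of $\theta$ over $Q^t$ is at most $D^{-4}$. Call $\bv$ \emph{good} if $\theta(\bv)\le2D^{-4}$. By Markov's inequality, at least half of the tuples are good.

\emph{Step 2: choosing good tuples without exhausting any block of $V_1$.} Let $y$ be the uniform distribution on the good tuples of each $Q$. Each entry of such a random tuple equals a given vertex with probability at most $2/|Q|\le2/(K_1D)$. So, for every nonnegative function $z$ on $V_1$,
\begin{equation}\label{load}
\sum_Q\sum_{\bv\in Q^t}y_{\bv}\,z(\Gamma_H(\bv))
\le\frac{2t}{K_1D}\sum_{v\in V_0}z(\Gamma_H(v))
\le\frac{2t}{K_1}\,z(V_1)\le\frac\delta2\,z(V_1).
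\end{equation}
Apply Lemma \ref{lm:round} to the good tuples, with $c_0(\bv)=w(\Gamma_H(\bv))$, $c_P(\bv)=|\Gamma_H(\bv)\cap P|$ and $\Lambda=tD$. We obtain one good tuple $\bv_Q$ for each $Q$. Let $W=\bigcup_Q\Gamma_H(\bv_Q)$. Using (\ref{load}) with $z=w$ and with $z=\mathbf 1_P$, we get
\begin{equation}\label{W}
w(W)\le\delta\,w(V_1),\qquad
|W\cap P|\le\frac\delta2|P|+2tD\le\delta|P|\quad\text{for all }P .
\end{equation}
The tuples and the set $W$ are now fixed; they do not depend on $R$.

\emph{Step 3: succeeding in all blocks at once.} The bad event for $Q$ is that $|F_Q(R\setminus\Gamma_H(\bv_Q))|<a|Q|$. It has probability at most $2D^{-4}$, because $\bv_Q$ is good.

The bad event for $P$ is that $|R\cap(P\setminus W)|$ differs from its mean $\nu_P=a|P\setminus W|$ by more than $\delta\nu_P$. By (\ref{W}), $\nu_P\ge(1-\delta)^2K_1\log D\ge\frac12K_1\log D$. Since $K_1\ge32/\delta^2$, the Chernoff bound shows that this event has probability at most $2e^{-\delta^2\nu_P/3}\le2D^{-4}$.

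Each bad event depends on at most $2K_1D^2$ of the independent variables $\mathbf 1\{u\in R\}$, and each variable enters at most $D+1$ bad events. Take $x=4D^{-4}$ and $\Delta=2K_1D^2(D+1)$. For large $D$ we have $(1-x)^\Delta\ge1/2$, so Lemma \ref{lm:lll} applies. It also gives, for every $u\in V_1$,
\[
\mP(u\notin R\mid\mathcal G)\le(1-a)(1-x)^{-(D+1)}\le1-a+O(D^{-3})\le1-(1-\delta)a .
\]
Together with (\ref{W}), this yields $\mE[w(R\setminus W)\mid\mathcal G]\ge(1-\delta)^3\rho\,w(V_1)$. Fix an outcome in $\mathcal G$ for which $w(R\setminus W)$ is at least this bound, and put
\[
I=(R\setminus W)\cup\bigcup_QF_Q(R\setminus W).
\]
This set is independent. Since $(1-\delta)^3\ge1-\eps$, it satisfies (c). For each $Q$, the set $F_Q(R\setminus W)$ contains $F_Q(R\setminus\Gamma_H(\bv_Q))$, so it has at least $a|Q|$ vertices. For each $P$,
\[
(1-\delta)^3\rho|P|\le(1-\delta)\nu_P\le|I\cap P|\le(1+\delta)\nu_P\le\rho|P| .
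\]
This proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fair}]
Take $K=4K_1$. Part (i) is Lemma \ref{lm:key}(a).

For part (ii), put $\pi_Q=s_Q/|Q|$. Let $\mathcal J$ be the family of independent sets with exactly $s_Q$ vertices in every block $Q$. We need the vector that equals $\pi_Q$ on each $Q$ to be a convex combination of indicator vectors of members of $\mathcal J$. By the separating hyperplane theorem, it suffices to find, for every real function $w$ on the vertices, a set $J\in\mathcal J$ with
\begin{equation}\label{sep}
w(J)\ge\sum_Q\pi_Q\,w(Q).
\end{equation}

Put $\gamma=(1-\eps)/2$. Let $Q'$ consist of the $\lfloor\gamma|Q|\rfloor\ge K_1D$ vertices of $Q$ with the largest weights. Adding a constant to $w$ on one block changes both sides of (\ref{sep}) equally. So we may assume that $w\ge0$ on $Q'$ and $w\le0$ on $Q\setminus Q'$.

Define $\tilde w=\pi_Qw$ on $Q'$, and let $V_1',V_0'$ be the two sides of $\bigcup_QQ'$, named so that $\tilde w(V_1')\ge\tilde w(V_0')$. The right side of (\ref{sep}) is then at most $2\tilde w(V_1')$. Apply Lemma \ref{lm:key} to the subgraph induced on $V_1'\cup V_0'$, with blocks $Q'$ and weights $\tilde w$. The resulting set $I$ satisfies
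\[
|I\cap Q'|\ge(1-\eps)\rho(\gamma|Q|-1)\ge s_Q ,
\]
because $(1-\eps)\gamma=\frac12-\eps+\frac12\eps^2$ and $\eps^2|Q|\ge2$.

Let $J$ keep the $s_Q$ heaviest vertices of each $I\cap Q'$, so that $J\in\mathcal J$. For a block $P'\subseteq V_1'$, condition (b) gives $|I\cap P'|\le\rho\gamma|P|$. Hence
\[
w(J\cap P')\ge\frac{s_P}{\rho\gamma|P|}\,w(I\cap P')=\frac{\tilde w(I\cap P')}{\rho\gamma}.
\]
All weights on $J$ are nonnegative. Summing over these blocks and using (c), we obtain $w(J)\ge(1-\eps)\tilde w(V_1')/\gamma=2\tilde w(V_1')$. This proves (\ref{sep}).
\end{proof}

\subsection{Proof of Theorem \ref{th:number}}

Part (i) is Theorem \ref{th:fair}(i) applied to $H_T$. Part (ii) follows from a first moment argument for the random pair of Section \ref{sec:nets}.

\begin{proof}[Proof of Theorem \ref{th:number}(ii)]
Let $d$ be large, so that $r\ge b/3$ and $\ell\ge d/5$. Put $s=\lceil100n\log d/(rd)\rceil$. Since $n\ge D$ and $d\le rd\le D\le2bd$,
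\[
s\le\frac{101n\log d}{rd}\le606\rho n,
\qquad
\binom ns\le\Bigl(\frac{en}s\Bigr)^s\le d^{2s}.
\]

We first choose the bijections so that every $s$-subset $U\subseteq\mC_1$ has an image $\Phi(U)=\bigcup_k\phi_k(U)$ of size at least $rs/4$. For $r\le4$ this is automatic. For $r\ge5$, reveal the $rs$ values $\phi_k(i)$, $i\in U$, one at a time. Each repeats an earlier value with conditional probability at most $rs/(n-s)\le d^{-0.9}$. If $|\Phi(U)|<rs/4$, there are more than $3rs/4$ repeats. This has probability at most
\[
2^{rs}d^{-0.675rs}\le d^{-0.6rs}\le d^{-3s}.
\]
A union bound over the at most $d^{2s}$ sets $U$ shows that suitable bijections exist. Fix them.

Now let $U\subseteq\mC_1$ and $U'\subseteq\mC_2$ have size $s$. The probability that $\psi_k(U')$ misses $\Phi(U)$ for every $k\le\ell$ is at most
\[
\Bigl(1-\frac{rs}{4n}\Bigr)^{s\ell}\le\exp\Bigl(-\frac{r\ell s^2}{4n}\Bigr)\le d^{-5s}.
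\]
There are at most $d^{4s}$ pairs $(U,U')$. So the permutations can be fixed in such a way that every pair contains users $i\in U$ and $i'\in U'$ with $\Gamma[i]\cap\Gamma[i']\ne\emptyset$. If $T_1\ne T_2$, these two users cannot both be representatives. Hence one of the two clusters has fewer than $s$ representatives. Taking $m/2$ disjoint copies of this pair completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:est}}

\begin{proof}
Under Procedure 1, every $I_j$ has size $s=\lfloor(\frac12-\eps)\rho n\rfloor$. Since $\eps\le1/4$ and $\rho n\ge K\log D\ge20$, we have $s\ge\rho n/5$.

(i) A representative $i\in\mC_j$ has response $Y_i(T_j\mathbf 1)$. Given $T$, each user of $\mC_j$ belongs to $I_j$ with probability $s/n$. Hence
\[
\mE[\hat\tau_{CAE}\mid T]=\frac2N\sum_{j=1}^m\sum_{i\in\mC_j}\bigl[T_jY_i(\mathbf 1)-(1-T_j)Y_i(\mathbf 0)\bigr].
\]
Since $\mE T_j=1/2$, the expectation of the right side is $\tau$.

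(ii) In model (\ref{model}) we have $\tau=\mu_1-\mu_0$, and $g_i(Z)=0$ for every representative. Each arm has $m/2$ clusters, so
\[
\hat\tau_{CAE}-\tau=\beta^{\mathrm t}(\bar X_A-\bar X_B)+\frac2m\sum_{j=1}^m\frac{2T_j-1}{|I_j|}\sum_{i\in I_j}\xi_i .
\]
Given $T$ and the sets $I_j$, the last term has mean zero and variance $4\sigma^2m^{-2}\sum_j1/|I_j|$. This proves the decomposition.

For Procedure 1, $\mathcal V=4\sigma^2/(ms)\le20\sigma^2/(\rho N)$. On the network of Theorem \ref{th:number}(ii), CAR gives opposite labels to every pair, so at least $m/2$ clusters have $|I_j|<606\rho n$. Therefore
\[
\mathcal V\ge\frac{4\sigma^2}{m^2}\cdot\frac m2\cdot\frac1{606\rho n}=\frac{\sigma^2}{303\rho N}.\qedhere
\]
\end{proof}

\end{document}
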